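# SPARSE LEAST SQUARES SOLUTIONS OF TENSOR EQUATIONS WITHOUT THE POWER LIPSCHITZ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deng and Huang proved global linear convergence of two natural thresholding methods for sparse tensor least squares under a power Lipschitz condition at the unknown solution, and asked how this condition can be weakened. We replace it by conditions on the tensor. The order is $m\ge3$, the majorization matrix satisfies a restricted isometry condition, and solutions are nonnegative when $m$ is odd. If the off-diagonal part of the tensor is weakly correlated with the majorization matrix, both methods approach every $k$-sparse solution to within an explicit radius. They converge to it if it has exactly $k$ nonzero entries, all above an explicit threshold in magnitude. The radius and the threshold are optimal up to absolute constants. If, in addition, the off-diagonal part is close to a known multiple $\sigma\in(0,1]$ of a restricted isometry and the correlation is small relative to $\sigma$, a corrected method converges globally and linearly to every $k$-sparse solution. For Gaussian tensors of fixed order, $O((k+\sigma^2k^{m-1})\log(n/k))$ equations suffice for this with high probability.

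**Key words:** *tensor equations, sparse least squares, natural thresholding, restricted isometry property, global linear convergence*

**Mathematics Subject Classification:** *65K10, 15A69, 94A12*

## 1 Introduction

Compressed sensing recovers a sparse vector from few linear measurements, often through the model
$$\min\{\|Ax-b\|^2:\ \|x\|_0\le k\},\tag{1.1}$$
where $\|x\|_0$ counts the nonzero entries of $x$. Thresholding methods for (1.1) are usually analyzed with the restricted isometry property (RIP) [1, 7]. They include the optimal thresholding method of Zhao [13] and the natural thresholding methods of Zhao and Luo [14].

Tensor equations [6] lead to a nonlinear version of this model. Let $\mathscr A=(a_{ij_1\cdots j_d})$ be a real $l\times n\times\cdots\times n$ tensor of order $m=d+1$, and put $(\mathscr Ax^d)_i=\sum a_{ij_1\cdots j_d}x_{j_1}\cdots x_{j_d}$. The problem is
$$\min\{\tfrac12\|\mathscr Ax^{d}-b\|^2:\ \|x\|_0\le k\}.\tag{1.2}$$
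For square tensors, Li, Luo and Chen [9] gave a Newton method with local quadratic convergence. Lauer and Ohlsson [8] treated sparse polynomial systems by taking all monomials as unknowns. For Gaussian quadratic systems, Chen, Ng and Liu [3] recovered a fixed sparse vector from $O(k^2\log n)$ equations.

The work closest to ours is that of Deng and Huang [5]. They write
$$\mathscr Ax^d=Mx^{[d]}+h(x),\qquad x^{[d]}=(x_1^d,\dots,x_n^d)^\top,\tag{1.3}$$
where $M$ is the majorization matrix. Their Algorithms NT and NTP freeze $h$ at the current point and apply natural thresholding to $x^{[d]}$. Their main results [5, Theorems 4.6 and 4.12] assume the RIP for $M$ and the following variant of a condition of Dai [4] at the solution $x^*$:
$$\|h(x)-h(x^*)\|\le c\,\|x^{[d]}-(x^*)^{[d]}\|\quad\text{for all $k$-sparse }x.\tag{1.4}$$
They leave the weakening of (1.4) as an open question.

Condition (1.4) is restrictive in two ways. It holds at all $k$-sparse $x^*$ only if $h$ vanishes on those vectors (Proposition 4.1). Moreover, the convergence criteria [5, Corollaries 4.7 and 4.13] require $c<1/(2+\|M\|)$.

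In this paper we work with a constant $\eta$ that measures the correlation between $h$ and $M$ on sparse vectors. It does not depend on $x^*$, and it can be small when $h$ is large. We assume an RIP condition on $M$; with unit stepsize, $\delta_{3k}\le0.403$ is enough. For odd $m$ the methods return nonnegative vectors, and we assume $x^*\ge0$. For noiseless data our results are as follows.

1. There is an explicit number $\omega$, proportional to $\eta^{1/(m-2)}$, that governs NT and NTP. If $\omega\sqrt k<1$, both approach every $k$-sparse solution to within $\omega\sqrt k\,\|x^*\|$. They converge linearly to $x^*$ if it has $k$ entries of magnitude above $\omega\|x^*\|$ (Theorem 4.5). Both bounds are optimal up to absolute constants (Example 5.1). The same theorem recovers the main theorems of [5] with smaller constants (Remark 4.6).

2. With a correction step, the methods converge globally and linearly to *every* $k$-sparse solution (Theorem 4.8). This requires that $h$ be close to a known multiple $\sigma\in(0,1]$ of a restricted isometry, and that $\eta$ be small compared with $\sigma$ and $k^{-(m-2)/2}$. Under these hypotheses NT and NTP can fail (Example 5.2).

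3. For Gaussian tensors whose off-diagonal entries have relative size $\sigma$, these hypotheses hold with high probability once $l\ge C(k+\sigma^2k^{m-1})\log(n/k)$, where $n\ge3k$ and $C$ depends only on $m$ (Theorem 5.3). In this regime, for $k\ge2$, the criteria of [5] require $l>\sigma^2k^{m-2}n/5$ even for a solution with $k$ equal entries.

Section 2 collects notation and two known lemmas, and Section 3 states the algorithms. The convergence theorems are proved in Section 4. Section 5 treats deterministic and random examples, and Section 6 concludes.

## 2 Preliminaries

Throughout, $m\ge3$, $d=m-1$ and $1\le k\le n$. No relation between $l$ and $n$ is imposed. Vectors and tensors carry the Euclidean inner product and norm, and $\|M\|$ is the spectral norm. We write $\odot$ for the entrywise product, $\otimes$ for the outer product, and $e_i$ for the coordinate vectors. The vector $x_T$ agrees with $x$ on $T$ and is zero elsewhere. The operator $\mathcal H_k$ keeps $k$ entries of largest magnitude and sets the rest to zero. Ties are broken by the smallest index.

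Let $\Pi(x)=x$ if $m$ is even, and let $\Pi(x)=x_+$ be the entrywise positive part if $m$ is odd. Set
$$\Sigma=\{x\in\mathbb R^n:\ \|x\|_0\le k,\ \Pi(x)=x\}.$$
The map $x\mapsto x^{[d]}$ is a bijection of $\Sigma$. For $z\in\Sigma$, $u\in\mathbb R^n$ and every $i$,
$$|\Pi(u)_i-z_i|\le|u_i-z_i|.\tag{2.1}$$

**Definition 2.1.** The *majorization matrix* of $\mathscr A$ is $M=(a_{ij\cdots j})\in\mathbb R^{l\times n}$. For $\mathbf z=(z_1,\dots,z_d)$ with $z_j\in\mathbb R^n$, let $\Theta(\mathbf z)$ be the average of $z_1\otimes\cdots\otimes z_d$ over all orderings of the factors, with the entries $j_1=\dots=j_d$ set to zero. The *off-diagonal part* of $\mathscr A$ is the symmetric multilinear map
$$B(\mathbf z)_i=\sum_{j_1,\dots,j_d}a_{ij_1\cdots j_d}\,\Theta(\mathbf z)_{j_1\cdots j_d}.$$

We abbreviate $\Theta[x]=\Theta(x,\dots,x)$. Then $h(x)=B(x,\dots,x)$, $x^{\otimes d}=\operatorname{diag}(x^{[d]})+\Theta[x]$ and $\|\Theta(\mathbf z)\|\le\prod_j\|z_j\|$.

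**Definition 2.2** ([1])**.** The constant $\delta_s$ is the least $\delta\ge0$ such that $\big|\|Mw\|^2-\|w\|^2\big|\le\delta\|w\|^2$ for all $s$-sparse $w$.

Let $L$ be the maximum of $\|Mw\|$ over $2k$-sparse unit vectors, so that $L\le\min\{\|M\|,\sqrt{1+\delta_{2k}}\}$. Define the seminorm
$$\|\xi\|_M=\sup\{\langle Mw,\xi\rangle:\ \|w\|_0\le2k,\ \|Mw\|\le1\}.$$
Then $\|\xi\|_M\le\|\xi\|$, and for $2k$-sparse $w$,
$$|\langle Mw,\xi\rangle|\le\|Mw\|\,\|\xi\|_M\le L\|w\|\,\|\xi\|_M.\tag{2.2}$$
Testing a perturbation only against sparse directions is a standard device; see, for example, [2].

**Definition 2.3.** For $\sigma\in(0,1]$, set
$$\eta=\sup\|B(\mathbf z)\|_M,\qquad \zeta_\sigma=\sup\big|\sigma^{-2}\langle B(\mathbf z),B(\mathbf z')\rangle-\langle\Theta(\mathbf z),\Theta(\mathbf z')\rangle\big|,$$
where $\mathbf z,\mathbf z'$ range over $d$-tuples of $2k$-sparse unit vectors.

Both numbers are finite for every tensor. The second is a sparse rank-one analogue of the tensor restricted isometry constant of [10]. It is needed only for the corrected method.

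**Lemma 2.4** ([7], [14, Lemma 3.1])**.** *If $|T\cup\operatorname{supp}(w)|\le s$, then $\|((I-M^\top M)w)_T\|\le\delta_s\|w\|$.*

**Lemma 2.5** ([11], [15, Lemma 2.2])**.** *Let $\varphi=(1+\sqrt5)/2$. If $z$ is $k$-sparse, $u\in\mathbb R^n$ and $T=\operatorname{supp}(z)\cup\operatorname{supp}(\mathcal H_k(u))$, then $\|\mathcal H_k(u)-z\|\le\varphi\|(u-z)_T\|$.*

## 3 Algorithm Design

We first recall the linear step of [5, 14]. Fix a stepsize $\lambda>0$. Given $y\in\Sigma$ and $\bar b\in\mathbb R^l$, put
$$u=\Pi\big(y+\lambda M^\top(\bar b-My)\big),$$
$$g(w)=\tfrac12\|M(u\odot w)-\bar b\|^2+\alpha\sum_iu_i^2(w_i+\tfrac12)(\tfrac32-w_i).$$
As in [5], $\alpha$ is chosen so that $g$ is concave. Any $\alpha\ge\|M\|^2/2$ will do.

Let $w^-$ be the indicator vector of the $k$ indices kept by $\mathcal H_k(u)$, and let $w^+$ be the indicator vector of the $k$ smallest entries of $\nabla g(w^-)$. The *NT step* is $\mathcal T_{\bar b}(y)=u\odot w^+$. In the *NTP step*, $\mathcal T_{\bar b}(y)$ minimizes $\|Mz-\bar b\|$ over $z\in\Sigma$ with $\operatorname{supp}(z)\subseteq\operatorname{supp}(u\odot w^+)$.

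We write $y^{(p)}=(x^{(p)})^{[d]}$ and omit stopping tests.

**Algorithm 3.1** (NT and NTP [5])**.** Choose $x^{(0)}\in\Sigma$. For $p=0,1,\dots$, set $\bar b=b-h(x^{(p)})$ and define $x^{(p+1)}\in\Sigma$ by $y^{(p+1)}=\mathcal T_{\bar b}(y^{(p)})$.

The difficulty for this method lies in the small entries of $x^*$. An entry of size $t$ contributes $t^d$ to the first term of (1.3), but it can contribute a multiple of $t$ to $h$. Freezing $h$ then discards most of the information about that entry.

Our correction recovers this information. The linear steps provide an estimate $\hat y$ of $(x^*)^{[d]}$, and hence a rough direction $a$ of $x^*$. From the residual we form an estimate $v$ of $\langle a,x^*\rangle^{d-1}x^*$, as in a step of the tensor power method. We then threshold $\hat y+\sigma v$, which reflects both the large and the small entries. For quadratic systems, diagonal coefficients are also used in [3], to locate the support before a refinement stage.

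**Algorithm 3.2** (corrected NT and NTP)**.** Choose $x^{(0)}\in\Sigma$, $\sigma\in(0,1]$ and an integer $q\ge1$. For $p=0,1,\dots$, perform the following steps.

**Step 1:** Set $\bar b=b-h(x^{(p)})$. Apply $\mathcal T_{\bar b}$ to $y^{(p)}$ a total of $q$ times, and call the result $\hat y$. Let $\hat x\in\Sigma$ satisfy $\hat x^{[d]}=\hat y$.

**Step 2:** If $\hat x\ne0$, put $a=\hat x/\|\hat x\|$ and
$$v_i=\langle a,x^{(p)}\rangle^{d-1}x_i^{(p)}+a_i^{d-1}(\hat y_i-y_i^{(p)})+\sigma^{-2}\big\langle b-\mathscr A(x^{(p)})^d,\ B(e_i,a,\dots,a)\big\rangle.\tag{3.1}$$
If $\hat x=0$ or $\langle a,v\rangle\le0$, set $\tilde x=\hat x$. Otherwise put $s=\langle a,v\rangle^{1/d}$, and let $\tilde x\in\Sigma$ solve
$$\tilde x^{[d]}+\sigma s^{d-1}\tilde x=\mathcal H_k\big(\Pi(\hat y+\sigma v)\big).\tag{3.2}$$

**Step 3:** Let $x^{(p+1)}$ minimize $\|\mathscr Ax^d-b\|$ over $x\in\{\hat x,\tilde x\}$.

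The function $t\mapsto t^d+\sigma s^{d-1}t$ is an increasing bijection of $\mathbb R$ for even $m$, and of $[0,\infty)$ for odd $m$. Thus (3.2) has a unique solution in $\Sigma$, obtained from at most $k$ monotone scalar equations. For fixed $m$, computing $v$ takes $O(lnk^{d-1})$ operations.

## 4 Convergence Analysis

We begin with the reason why (1.4) has to be replaced.

**Proposition 4.1.** *Suppose that (1.4) holds at $x^*$ for some finite $c$, and that $\|x^*\|_0<k$. Then $h(x^*+te_j)=h(x^*)$ for all $t\in\mathbb R$ and $j\notin\operatorname{supp}(x^*)$. Hence, if (1.4) holds at every $x^*\in\Sigma$, then $h=0$ on $\Sigma$.*

*Proof.* Since $B(e_j,\dots,e_j)=0$, the difference $h(x^*+te_j)-h(x^*)$ is a polynomial in $t$ of degree less than $d$. Its norm is at most $c|t|^d$, so it vanishes identically. The second claim follows by adding one coordinate at a time, starting from $h(0)=0$. □

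We keep only a condition on $M$, which is in force for the rest of this section.

**Assumption 4.2.** We have $\delta_{2k}<1$ and $\rho:=\varphi\kappa\theta<1$, where
$$\kappa=\sqrt{\frac{1+\delta_{2k}}{1-\delta_{2k}}},\qquad\theta=|1-\lambda|+\lambda\delta_{3k}.$$

For $\lambda=1$, the number $\rho$ is the contraction factor of [14, Theorem 3.4] for problem (1.1). It is less than one if $\delta_{3k}\le0.403$. (The value $0.4712$ quoted there does not give $\rho<1$ when $\delta_{2k}=\delta_{3k}$.) We claim no new RIP bound for linear equations.

Put
$$\tau=\varphi\kappa\lambda L+\frac2{\sqrt{1-\delta_{2k}}},\qquad\Gamma=(8k)^{(d-1)/2}.$$
Since $\theta\ge\delta_{2k}$ and $\theta\ge\lambda-1$, the assumption gives $\delta_{2k}<1/2$ and $\lambda<\varphi$. Therefore
$$L\le2,\qquad\tau\le\varphi^2\sqrt{9/2}+2\sqrt2<9.\tag{4.1}$$

Fix any $x^*\in\Sigma$, and set $y^*=(x^*)^{[d]}$, $R=\|x^*\|$ and $r=b-\mathscr A(x^*)^d$. For $x\in\Sigma$, define
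$$X(x)=\|x-x^*\|,\qquad Y(x)=\|x^{[d]}-y^*\|,\qquad N(x)=X(x)\sum_{j=0}^{d-1}\|x\|^jR^{d-1-j}.$$

We treat Algorithm 3.1 first. The next lemma follows the argument of [5, 14], with the perturbation measured in $\|\cdot\|_M$.

**Lemma 4.3.** *If $y\in\Sigma$ and $\bar b=My^*+\xi$, then both the NT step and the NTP step satisfy*
$$\|\mathcal T_{\bar b}(y)-y^*\|\le\rho\|y-y^*\|+\tau\|\xi\|_M.\tag{4.2}$$

*Proof.* Let $z=\mathcal H_k(u)$ and $y^+=\mathcal T_{\bar b}(y)$. We have
$$y+\lambda M^\top(\bar b-My)-y^*=(1-\lambda)(y-y^*)+\lambda(I-M^\top M)(y-y^*)+\lambda M^\top\xi.$$
Restrict this identity to $\operatorname{supp}(y^*)\cup\operatorname{supp}(z)$. By (2.1), (2.2) and Lemmas 2.4 and 2.5,
$$\|z-y^*\|\le\varphi\theta\|y-y^*\|+\varphi\lambda L\|\xi\|_M.\tag{4.3}$$

Concavity and the choice of $w^+$ give $g(w^+)\le g(w^-)$. The penalty term in $g$ has the same value at all binary vectors, and the NTP step can only reduce the residual further. Hence $\|My^+-\bar b\|\le\|Mz-\bar b\|$.

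Put $P=\|M(y^+-y^*)\|$, $Q=\|M(z-y^*)\|$ and $\nu=\|\xi\|_M$. Square the last inequality, cancel $\|\xi\|^2$ and use (2.2). This gives $P^2-2\nu P\le Q^2+2\nu Q$, so $P\le Q+2\nu$. By Definition 2.2,
$$\|y^+-y^*\|\le\kappa\|z-y^*\|+2\nu/\sqrt{1-\delta_{2k}}.$$
Together with (4.3), this proves (4.2). □

**Lemma 4.4.** *Let $x\in\Sigma$, and write $X,Y,N$ for the values at $x$.*

*(a) $X^d\le\Gamma Y$.*

*(b) If $\|x^*\|_0=k$ and $\mu=\min\{|x_i^*|:x_i^*\ne0\}$, then $X\le2Y/\mu^{d-1}$.*

*(c) $\|h(x)-h(x^*)\|_M\le\eta N$, and $N\le(R+X)^d-R^d\le2^d\max\{R^{d-1}X,X^d\}$.*

*(d) $N\le2d\,\|x^{\otimes d}-(x^*)^{\otimes d}\|$.*

*Proof.* Let $s,t$ be real numbers, nonnegative if $d$ is even. Then
$$|s^d-t^d|\ge2^{1-d}|s-t|^d,\qquad|s^d-t^d|\ge\tfrac12|t|^{d-1}|s-t|.\tag{4.4}$$
If $st\ge0$, both bounds follow by factoring $s^d-t^d$. Otherwise $|s^d-t^d|=|s|^d+|t|^d$. The first bound then follows from convexity, and the second from $2(|s|^d+|t|^d)\ge(|s|^{d-1}+|t|^{d-1})(|s|+|t|)$.

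(a) The vector $x-x^*$ is $2k$-sparse. Hölder's inequality and (4.4) give
$$X^d\le(2k)^{(d-1)/2}\|(x-x^*)^{[d]}\|\le\Gamma Y.$$

(b) Let $S=\operatorname{supp}(x^*)$, $T=\operatorname{supp}(x)$ and $f_i=(x_i^d-y_i^*)^2/\mu^{2d-2}$. We have

- $(x_i-x_i^*)^2\le4f_i$ on $S\cap T$, by (4.4);
- $\mu^2\le(x_i^*)^2\le f_i$ on $S\setminus T$;
- $x_i^2\le\mu^2+f_i$ on $T\setminus S$.

Since $|T|\le k=|S|$, we also have $|T\setminus S|\,\mu^2\le|S\setminus T|\,\mu^2\le\sum_{S\setminus T}f_i$. Summing gives $X^2\le4\sum_if_i$.

(c) Multilinearity and symmetry give
$$\Theta[x]-\Theta[x^*]=\sum_{j=0}^{d-1}\Theta(x-x^*,\underbrace{x,\dots,x}_{j},\underbrace{x^*,\dots,x^*}_{d-1-j}).\tag{4.5}$$
The same expansion holds for $h(x)-h(x^*)$ with $B$ in place of $\Theta$. All arguments are $2k$-sparse, so the first claim follows from Definition 2.3. The second follows from $\|x\|\le R+X$ and the binomial theorem.

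(d) We may assume $x\ne x^*$. Name these two vectors $z,z'$ so that $\|z\|\ge\|z'\|$. Contracting $z^{\otimes d}-(z')^{\otimes d}$ with $z/\|z\|$ in $d-1$ modes gives
$$\|z\|^{d-1}(z-tz'),\qquad t=\big(\langle z,z'\rangle/\|z\|^2\big)^{d-1}.$$
Here $0\le t\le1$, because either $d-1$ is even or $z,z'\ge0$. Since $\|z-tz'\|\ge(1-t)\|z'\|$, we get $X\le2\|z-tz'\|$. The contraction does not increase the norm, and $N\le d\|z\|^{d-1}X$. This proves (d). □

We can now state the first main result. Define
$$\omega=\sqrt8\,\Big(\frac{2^d\tau\eta}{1-\rho}\Big)^{1/(d-1)}.$$
This number depends only on $\mathscr A$, $k$ and $\lambda$.

**Theorem 4.5.** *Let Assumption 4.2 hold, let $x^*\in\Sigma$, and let $\{x^{(p)}\}$ be generated by Algorithm 3.1 from any $x^{(0)}\in\Sigma$. Write $Y_p=Y(x^{(p)})$.*

*(i) If $\|h(x)-h(x^*)\|_M\le c_*Y(x)$ for all $x\in\Sigma$, then*
$$Y_{p+1}\le(\rho+\tau c_*)Y_p+\tau\|r\|_M.$$

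*(ii) Suppose that $\omega\sqrt k<1$, and put $\beta=\rho+(1-\rho)\max\{(\omega\sqrt k)^{d-1},1/d\}<1$. Then, with no further condition on $x^*$,*
$$Y_p\le\frac{(\omega\sqrt k\,R)^d}{\Gamma}+\beta^pY_0+\frac{\tau\|r\|_M}{1-\beta}.$$
*In particular, if $r=0$, then $\limsup_p\|x^{(p)}-x^*\|\le\omega\sqrt k\,\|x^*\|$.*

*(iii) Suppose that $\|x^*\|_0=k$ and $\mu=\min\{|x_i^*|:x_i^*\neq0\}>\omega R$. Put $\beta=\rho+(1-\rho)(\omega R/\mu)^{d-1}<1$. Then*
$$\frac{\mu^{d-1}}2\|x^{(p)}-x^*\|\le Y_p\le\beta^pY_0+\frac{\tau\|r\|_M}{1-\beta}.$$

*Proof.* At iteration $p$ we have $\bar b=My^*+r+h(x^*)-h(x^{(p)})$. Lemma 4.3 gives
$$Y_{p+1}\le\rho Y_p+\tau\|h(x^{(p)})-h(x^*)\|_M+\tau\|r\|_M,\tag{4.6}$$
which proves (i).

For (ii), put
$$\chi=(\omega\sqrt k)^{d-1},\qquad\gamma=\max\{\chi,1/d\},\qquad\bar Y=(\omega\sqrt kR)^d/\Gamma.$$
Then $2^d\tau\eta\Gamma=(1-\rho)\chi$. Lemma 4.4(a),(c) and the weighted arithmetic–geometric mean inequality give
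$$\begin{aligned}\tau\|h(x^{(p)})-h(x^*)\|_M&\le(1-\rho)\max\{\bar Y^{1-1/d}Y_p^{1/d},\ \chi Y_p\}\\&\le(1-\rho)\big(\bar Y+\gamma(Y_p-\bar Y)_+\big).\end{aligned}$$
Substituting into (4.6), we get $(Y_{p+1}-\bar Y)_+\le\beta(Y_p-\bar Y)_++\tau\|r\|_M$. Iterating gives the bound on $Y_p$, and Lemma 4.4(a) gives the last claim of (ii).

For (iii), Lemma 4.4(a)–(c) and $R^2\ge k\mu^2$ give, for every $x\in\Sigma$,
$$\|h(x)-h(x^*)\|_M\le2^d\eta\max\{2(R/\mu)^{d-1},\Gamma\}\,Y(x)\le2^d\eta(\sqrt8R/\mu)^{d-1}Y(x).$$
So (i) applies with $\tau c_*=(1-\rho)(\omega R/\mu)^{d-1}$. Iterating it and using Lemma 4.4(b) proves (iii). □

**Remark 4.6.** Part (i) contains Theorems 4.6 and 4.12 of [5]. Under (1.4) we may take $c_*=c$. Since $\varphi<2$ and $L\le\|M\|$, neither $\rho+\tau c$ nor $\tau$ exceeds the corresponding constant there. Here we read the term $2/\sqrt{1+\delta_{2k}}$ in [5, Theorem 4.6] as $2/\sqrt{1-\delta_{2k}}$, which is what inequality (4.9) of that paper yields.

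For odd $m$, the restriction $x^*\ge0$ loses nothing in this comparison. Indeed, (1.4) with $x=|x^*|$ forces $h(|x^*|)=h(x^*)$, so $x^*$ may be replaced by $|x^*|$. Also, any starting point enters $\Sigma$ after one iteration.

We turn to Algorithm 3.2. Its error is measured by
$$D(x)=Y(x)+\sigma N(x)\ \ge\ \|x^{[d]}-y^*\|+\sigma R^{d-1}\|x-x^*\|.$$
The following lemma justifies the comparison of residuals in Step 3.

**Lemma 4.7.** *If $\eta/\sigma+\zeta_\sigma\le1/(108d^2)$, then for all $x\in\Sigma$,*
$$\frac{D(x)}{6d}\le\|\mathscr Ax^d-\mathscr A(x^*)^d\|\le2D(x).$$

*Proof.* Put $y=x^{[d]}$ and $G=(Y^2+\sigma^2\|\Theta[x]-\Theta[x^*]\|^2)^{1/2}$. By (4.5), $G\le D$. Since $\sigma\le1$, we have $G\ge\sigma\|x^{\otimes d}-(x^*)^{\otimes d}\|$. Lemma 4.4(d) then gives $D\le(1+2d)G\le3dG$.

By (1.3),
$$\|\mathscr Ax^d-\mathscr A(x^*)^d\|^2=\|M(y-y^*)\|^2+2\langle M(y-y^*),h(x)-h(x^*)\rangle+\|h(x)-h(x^*)\|^2.$$
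The first term lies between $Y^2/3$ and $5Y^2/3$. The second has absolute value at most $4\eta YN\le(\eta/\sigma)D^2$. By (4.5), the third differs from $\sigma^2\|\Theta[x]-\Theta[x^*]\|^2$ by at most $\zeta_\sigma\sigma^2N^2\le\zeta_\sigma D^2$. The sum is therefore at least
$$\frac{G^2}3-\frac{D^2}{108d^2}\ge\frac{D^2}{36d^2},$$
and at most $5G^2/3+D^2/(108d^2)\le4D^2$. □

**Theorem 4.8.** *Let Assumption 4.2 hold, and put $K=1+\sigma\Gamma$ and $C_d=30d\,8^d$. Suppose that*
$$\beta:=C_d\Big(K\rho^q+\frac{9K\eta}{\sigma(1-\rho)}+\zeta_\sigma\Big)<1.\tag{4.7}$$
*Then for every $x^*\in\Sigma$, every $b=\mathscr A(x^*)^d+r$ and every $x^{(0)}\in\Sigma$, Algorithm 3.2 satisfies*
$$D(x^{(p)})\le\beta^pD(x^{(0)})+\frac{11C_dK}{(1-\rho)(1-\beta)}\|r\|,\qquad p\ge0.$$

*Proof.* Fix $p$. Write $x=x^{(p)}$ and $y=y^{(p)}$, and let $Y,N,D$ be the values at $x$. Define
$$E_1=\rho^qY+\frac{9(\eta N+\|r\|)}{1-\rho},\qquad E=KE_1+\zeta_\sigma\sigma N+\frac{2\eta}{\sigma}Y+2\|r\|.$$
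Apply Lemma 4.3 $q$ times with $\xi=r+h(x^*)-h(x)$. By (4.1) and Lemma 4.4(a),(c),
$$Y(\hat x)\le E_1\le E,\qquad\sigma X(\hat x)^d\le\sigma\Gamma E_1\le E.\tag{4.8}$$
We claim that
$$\min\{D(\hat x),D(\tilde x)\}\le2\cdot8^dE.\tag{4.9}$$

*Case 1: $\sigma R^d\le2^dE$.* By Lemma 4.4(c) and (4.8),
$$\sigma N(\hat x)\le\sigma(R+X(\hat x))^d\le3^dE.$$
Hence $D(\hat x)\le(1+3^d)E$, and (4.9) holds.

*Case 2: $\sigma R^d>2^dE$.* Now (4.8) gives $\|\hat x-x^*\|<R/2$. Thus $\hat x\neq0$ and $s_*:=\langle a,x^*\rangle>0$. The distance from $x^*$ to the line spanned by $a$ is less than $R/2$, so
$$s_*\ge\tfrac{\sqrt3}2R.\tag{4.10}$$

We first estimate $v$. Let $w$ be a $2k$-sparse unit vector, and put $\Theta_w=\Theta(w,a,\dots,a)$ and $B_w=B(w,a,\dots,a)$. For every $z\in\mathbb R^n$,
$$\langle a,z\rangle^{d-1}\langle w,z\rangle=\langle w\odot a^{[d-1]},z^{[d]}\rangle+\langle\Theta_w,\Theta[z]\rangle.$$
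Use this identity for $z=x$ and $z=x^*$, and substitute
$$b-\mathscr Ax^d=r-M(y-y^*)-(h(x)-h(x^*))$$
into (3.1). We obtain
$$\begin{aligned}\langle w,v-s_*^{d-1}x^*\rangle={}&\langle w\odot a^{[d-1]},\hat y-y^*\rangle\\&+\big[\langle\Theta_w,\Theta[x]-\Theta[x^*]\rangle-\sigma^{-2}\langle B_w,h(x)-h(x^*)\rangle\big]\\&-\sigma^{-2}\langle B_w,M(y-y^*)\rangle+\sigma^{-2}\langle B_w,r\rangle.\end{aligned}$$
In absolute value, the four terms are at most

- $E_1$, by (4.8);
- $\zeta_\sigma N$, by (4.5);
- $2\eta Y/\sigma^2$, by (2.2);
- $2\|r\|/\sigma$, since $\|B_w\|^2\le\sigma^2(1+\zeta_\sigma)$ and $\zeta_\sigma<1$.

As $\sigma\le1\le K$, it follows that
$$\sigma\,|\langle w,v-s_*^{d-1}x^*\rangle|\le E.\tag{4.11}$$

Next we estimate $s$. Taking $w=a$ in (4.11) gives $|\langle a,v\rangle-s_*^d|\le E/\sigma<(R/2)^d$. By (4.10), $s_*^d\ge3(R/2)^d$. Hence $\langle a,v\rangle>0$, the point $\tilde x$ is given by (3.2), and $s>R/2$. Since $s_*|s^{d-1}-s_*^{d-1}|\le|s^d-s_*^d|$, we also have
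$$\sigma R\,|s^{d-1}-s_*^{d-1}|\le2E/\sqrt3.\tag{4.12}$$

Let $\psi(z)=z^{[d]}+\sigma s^{d-1}z$. Then $\psi(x^*)\in\Sigma$, and
$$\hat y+\sigma v-\psi(x^*)=(\hat y-y^*)+\sigma(v-s_*^{d-1}x^*)+\sigma(s_*^{d-1}-s^{d-1})x^*.$$
By (4.8), (4.11) and (4.12), this vector has norm at most $(2+2/\sqrt3)E$ on any set of at most $2k$ indices. Now (2.1), (3.2) and Lemma 2.5 yield
$$\|\psi(\tilde x)-\psi(x^*)\|\le\varphi(2+2/\sqrt3)E\le6E.$$
The numbers $\tilde x_i^d-y_i^*$ and $\tilde x_i-x_i^*$ have the same sign for each $i$. Therefore
$$Y(\tilde x)\le6E,\qquad\sigma(R/2)^{d-1}X(\tilde x)\le6E.$$
Since $E<\sigma(R/2)^d$, the second bound gives $X(\tilde x)\le3R$, and so $\|\tilde x\|\le4R$. Consequently
$$\sigma N(\tilde x)\le\frac{4^d}3\sigma R^{d-1}X(\tilde x)\le8^dE.$$
Thus $D(\tilde x)\le(6+8^d)E$, and (4.9) is proved.

Condition (4.7) implies $\eta/\sigma+\zeta_\sigma<1/C_d\le1/(108d^2)$, so Lemma 4.7 applies. Its upper bound, Step 3 and (4.9) give
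$$\|\mathscr A(x^{(p+1)})^d-\mathscr A(x^*)^d\|\le4\cdot8^dE+2\|r\|\le5\cdot8^dE.$$
Its lower bound then gives $D(x^{(p+1)})\le C_dE$. Collecting the coefficients of $Y$, $\sigma N$ and $\|r\|$ in $E$, we find
$$D(x^{(p+1)})\le\beta D(x^{(p)})+\frac{11C_dK}{1-\rho}\|r\|.$$
The theorem follows by induction on $p$. □

**Corollary 4.9.** *Let Assumption 4.2 hold, and suppose that*
$$\eta\le\frac{1-\rho}{108C_d}\min\{\sigma,\Gamma^{-1}\},\qquad\zeta_\sigma\le\frac1{6C_d}.\tag{4.13}$$
*Choose $q$ with $\rho^q\le1/(6C_dK)$. Then every $x^*\in\Sigma$ is the only solution in $\Sigma$ of $\mathscr Ax^d=\mathscr A(x^*)^d$. For this system, Algorithm 3.2 converges linearly to $x^*$ from every $x^{(0)}\in\Sigma$, with $D(x^{(p)})\le2^{-p}D(x^{(0)})$.*

*Proof.* Since $K/\sigma\le2/\min\{\sigma,\Gamma^{-1}\}$, each of the three terms of $\beta$ is at most $1/6$. Convergence follows from Theorem 4.8 and Lemma 4.4(a). Uniqueness follows from Lemma 4.7. □

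**Remark 4.10.** The two theorems use the linear step only through (4.2), with $\rho<1$, $\tau\le9$ and $\delta_{2k}\le2/3$. By (4.3), they remain true for the hard thresholding step $\mathcal T_{\bar b}(y)=\mathcal H_k(u)$, with $\rho=\varphi\theta$ and $\tau=\varphi\lambda L$. For $\lambda=1$, the condition on $M$ becomes $\delta_{3k}<(\sqrt5-1)/2$, which is the bound of [15] for linear equations.

## 5 Examples

**Part 1.** Two deterministic examples show that Theorem 4.5 is sharp and that the correction cannot be omitted. In both, $k\ge2$, $\lambda=1$ and $0<t<1/(46\sqrt k)$.

**Example 5.1.** Let $l=n$, $b=e_1$ and
$$(\mathscr Ax^d)_i=\begin{cases}x_i^d-t^{d-1}x_1^{d-1}x_i,&2\le i\le k,\\x_i^d,&\text{otherwise}.\end{cases}$$
Then $M=I$, $\rho=0$ and $\tau=\varphi+2<4$. For unit arguments, $B(\mathbf z)$ is an average of $d$ vectors of norm at most $t^{d-1}$. So $\eta\le t^{d-1}$, and
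$$\omega\le\sqrt8\cdot2^{(d+2)/(d-1)}t\le46t.$$
In particular $\omega\sqrt k<1$.

The system has the two solutions
$$e_1\qquad\text{and}\qquad x^\circ=e_1+t(e_2+\dots+e_k).$$
Both lie in $\Sigma$ and have norm at most $\sqrt2$. Their distance is at least $t\sqrt{k/2}$. Hence the output of *any* method is at distance at least $\omega\sqrt k\,\|x^*\|/184$ from one of these two choices of $x^*$. The radius in Theorem 4.5(ii) is therefore optimal up to an absolute factor.

Both solutions are fixed points of NT and NTP, by Lemma 4.3 with $\xi=0$. So the iteration started at $e_1$ does not converge to $x^\circ$. Yet $x^\circ$ has $k$ nonzero entries, all larger than $\omega\|x^\circ\|/66$. The threshold in Theorem 4.5(iii) is thus also optimal up to an absolute factor.

**Example 5.2.** Append the $n^d$ equations $\Theta[x]=0$ to Example 5.1, and take $\sigma=1$. The majorization matrix gains only zero rows. Thus $\rho=0$, $\eta\le t^{d-1}$ and $\zeta_1\le t^{2d-2}$.

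For small $t$, Corollary 4.9 applies. The vector $e_1$ is the only solution in $\Sigma$, and Algorithm 3.2 converges to it from every point of $\Sigma$. However, the step $\mathcal T_{\bar b}$ depends on $\bar b$ only through $M^\top\bar b$, so NT and NTP are unaffected by the new equations. For them, $x^\circ$ remains a fixed point.

**Part 2.** We now verify the hypotheses for random dense tensors.

**Theorem 5.3.** *Let $n\ge3k$, $\sigma\in(0,1]$ and $\lambda=1$. Let the entries of $\mathscr A$ be independent centered Gaussian variables, with variance $1/l$ for the entries $a_{ij\cdots j}$ and $\sigma^2/l$ for the others. There is a constant $C$, depending only on $m$, such that the following hold with probability at least $1-(k/n)^k$.*

*(a) If $l\ge C(k+\sigma^2k^{m-1})\log(n/k)$ and $q\ge\log_2(6C_dK)$, then Assumption 4.2 holds and $\beta\le1/2$ in (4.7). Thus Theorem 4.8 and Corollary 4.9 apply to all $x^*\in\Sigma$ simultaneously.*

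*(b) For noiseless data, NT and NTP converge linearly, from every point of $\Sigma$, to every $x^*\in\Sigma$ with $\|x^*\|_0=k$ whose smallest nonzero magnitude $\mu$ satisfies*
$$l\ge C\big(1+\sigma^2(\|x^*\|/\mu)^{2m-4}\big)k\log(n/k).$$

*Proof.* Put $\Lambda=k\log(n/k)$ and $\epsilon=C_0\sqrt{\Lambda/l}$, where $C_0$ is chosen below and depends only on $d$. By taking $C\ge25C_0^2$, we may assume $\epsilon\le1/5$.

We can write $Mw=\mathcal G\operatorname{diag}(w)$ and $B(\mathbf z)=\sigma\mathcal G\,\Theta(\mathbf z)$, where $\mathcal G$ is an $l\times n^d$ matrix with independent $\mathcal N(0,1/l)$ entries. For fixed tensors $U,V$ of norm at most one, Bernstein's inequality [12, Theorem 2.8.1] gives
$$\Pr\big(|\langle\mathcal GU,\mathcal GV\rangle-\langle U,V\rangle|>\epsilon/2\big)\le2\exp(-c_0l\epsilon^2),\tag{5.1}$$
with an absolute constant $c_0>0$.

Take each of $U,V$ to be of the form $\operatorname{diag}(w)$ or $\Theta(\mathbf z)$. The difference in (5.1) then defines three multilinear forms, each in at most $2d$ vectors. We bound them on $3k$-sparse unit vectors.

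For every support of size $3k$, choose a $1/(4d)$-net of its unit sphere with at most $(1+8d)^{3k}$ points [12, Corollary 4.2.13]. The union of these nets has at most $\exp(C'\Lambda)$ points, where $C'$ depends only on $d$. Replacing the arguments one at a time by net points on the same supports changes a form by at most half its supremum. So the supremum is at most twice the maximum over the net.

By (5.1) and a union bound, all three suprema are at most $\epsilon$, except with probability $6\exp(2dC'\Lambda-c_0C_0^2\Lambda)$. For large $C_0$, this is at most $e^{-\Lambda}=(k/n)^k$. Outside the exceptional event,
$$\delta_{3k}\le\epsilon,\qquad\zeta_\sigma\le\epsilon,\qquad\eta\le\frac{\sigma\epsilon}{\sqrt{1-\delta_{2k}}}\le2\sigma\epsilon.\tag{5.2}$$
In particular $\rho\le1/2$.

In (a), $\epsilon\le C_0\,(C(1+\sigma^2k^{d-1}))^{-1/2}$, so (5.2) implies (4.13) for large $C$. In (b), $\epsilon\,\sigma(R/\mu)^{d-1}\le C_0/\sqrt C$, so $(\omega R/\mu)^{d-1}\le1/2$ for large $C$. Theorem 4.5(iii) then applies. □

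**Remark 5.4.** We compare Theorem 5.3 with earlier results.

(i) At any fixed $x^*$ with $0<\|x^*\|_0<k$, condition (1.4) fails almost surely for every $c$. This follows from Proposition 4.1, because $B(e_j,x^*,\dots,x^*)$ is a nondegenerate Gaussian vector for $j\notin\operatorname{supp}(x^*)$.

(ii) Let $k\ge2$ and $x^*=e_1+\dots+e_k$, and suppose that (5.2) holds with $\epsilon\le1/5$. Then
$$\|h(x^*)\|^2\ge\sigma^2(k^d-k-k^d/5)\ge0.3\,\sigma^2k^d.$$
Taking $x=0$ in (1.4) gives $c^2\ge0.3\,\sigma^2k^{d-1}$. Every column of $M$ has squared norm at least $0.8$, so $\|M\|^2\ge0.8\,n/l$. The requirement $c<1/(2+\|M\|)$ of [5] therefore forces $l>\sigma^2k^{m-2}n/5$, and it cannot be met at all when $\sigma=1$. For the same algorithms and the same $x^*$, part (b) needs only $O((k+\sigma^2k^{m-1})\log(n/k))$ equations.

(iii) If $x^{\otimes d}$ is treated as an unknown vector with $k^d$ nonzero entries, the standard RIP bound [7] gives the order $k^{m-1}\log(n/k)$ for every $\sigma$. Part (a) has this order at $\sigma=1$, and for $m=3$ it is consistent with [3], where signed solutions are allowed. For $\sigma\le k^{-(m-2)/2}$, part (a) gives $O(k\log(n/k))$, the same order as in linear compressed sensing.

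## 6 Concluding Remarks

The power Lipschitz condition of [5] can be replaced by a bound on the correlation between the two parts of the tensor. Under an RIP condition on $M$, this correlation determines the worst-case accuracy of NT and NTP up to absolute constants. When the correlation is small and the off-diagonal part is also close to a scaled restricted isometry, the corrected method recovers every vector in $\Sigma$.

Several questions remain. The constant $C_d$ grows exponentially with the order and has not been optimized, and we have not tested the correction numerically. For odd $m$, solutions with mixed signs are not covered. We also do not know whether the term $\sigma^2k^{m-1}$ in Theorem 5.3(a) is necessary for efficient methods.
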